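\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{fact}{Fact}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\EE}{\mathbb E}
\newcommand{\II}{\mathbb I}
\newcommand{\eps}{\varepsilon}
\newcommand{\dds}{d_{\mathrm{DS}}}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\wt}{wt}
\allowdisplaybreaks

\title{The Optimal Sample Complexity of\\ Learning From Biased Top-$k$ Soft Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the top-$k$ set of a teacher's soft label misses the true label with probability at most $\Delta$, and contains any given wrong label with probability at most $\gamma$. Yuan et al.\ proposed $\Delta+\gamma<1$ as a condition for learnability and stated a sample bound for empirical risk minimization. We determine the optimal sample complexity of this problem up to absolute constant factors, for every nontrivial hypothesis class and jointly in $\Delta$, $\gamma$, $k$, the accuracy and the confidence. The number of classes is replaced by an effective number $1+\lfloor(k-1+\Delta)/\gamma\rfloor$. The DS dimension is charged only for missing labels. The cost of ambiguity splits into three parts, each divided by a different divergence between $1-\Delta$ and $\gamma$. The upper bound is attained by a student that repeatedly distills itself.
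\end{abstract}

\section{Introduction}

In knowledge distillation a student is trained on the soft labels of a teacher. Yuan, Xu, Shi, Geng and Rui \cite{yuan} observed that the student can be accurate even when the teacher is usually wrong. They explained this through two indicators of the teacher's top-$k$ set. The \emph{unreliability degree} $\Delta$ measures how often the set misses the true label, and the \emph{ambiguity degree} $\gamma$ measures how often it contains a particular wrong label.

Their main theorem concerns a class of Natarajan dimension $d$ with $c$ labels. It states that if $\Delta+\gamma<1$, then empirical risk minimization (ERM) has error below $\eps$ with probability $1-\delta$ once the sample size exceeds
\begin{equation}\label{eq:old}
\frac2\xi\Big(d\log\frac{2dc^2}{\xi}+\log\frac1\delta+1\Big),
\qquad
\xi=\frac\eps2\log\frac{2(1-\Delta)}{1-\Delta+\gamma}+\log\frac1{2-2\Delta}.
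\end{equation}
This cannot be the true rate. For $\Delta<1/2$, the number $\xi$ is negative when $\eps$ is small. For $\Delta>1/2$, the expression stays bounded as $\eps\to0$, which is impossible even with clean labels. The proof controls hypotheses of zero empirical error, and with an unreliable teacher there are usually none. The bound also ignores $k$. So the following question remains.
\begin{center}
\fbox{\emph{How many biased top-$k$ soft labels does a student need?}}
\end{center}
We answer it up to absolute constants.
\begin{itemize}
\item Theorem~\ref{thm:main} gives matching upper and lower bounds for each individual class, with no logarithmic gap in any parameter.
\item The number of classes does not appear in the answer. Ambiguity is felt only through the behavior of the class on menus of $m=1+\lfloor(k-1+\Delta)/\gamma\rfloor$ labels per point.
\item Near the threshold $\beta=1-\Delta-\gamma=0$, the cost of ambiguity changes from order $1/\beta$ to order $\Delta\gamma/\beta^2$ at $\beta\approx\Delta\gamma$. The DS dimension does not pay this cost. The worst-case factor $\log(1/\eps)$ is discounted by $\log(1+\beta/(\Delta\gamma))$.
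\end{itemize}

\section{Related Work}

\textbf{Soft Labels and Partial Labels.}
The ambiguity degree is due to Cour, Sapp and Taskar \cite{cour}. For $\Delta=0$, Liu and Dietterich \cite{liu} proved an ERM bound of order $d/((1-\gamma)\eps)$ times logarithmic factors, including $\log c$. Their proof is the model for \eqref{eq:old}. Lv et al.\ \cite{lv} studied the robustness of losses when the candidate set may miss the true label. We know of no earlier matching sample bounds for such sets.

\textbf{Label Noise and Multiclass Learning.}
For binary labels with bounded noise, Massart and N\'ed\'elec \cite{mn} showed that a logarithmic factor is necessary for rich classes. Zhivotovskiy and Hanneke \cite{zh} described this factor by a local entropy. Their bounds match under a regularity assumption, when the margin is bounded away from $0$ and $1$. Hanneke, Wang and Xu \cite{hwx} settled the binary rate under Tsybakov noise.

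With many labels, the DS dimension \cite{ds} characterizes learnability \cite{bcdmy}, and Pabbaraju \cite{pab} found the optimal noiseless sample complexity. Cohen et al.\ \cite{cohen} discovered that the leading agnostic term is governed by the Natarajan dimension. The closest result to ours is that of Li, Han, Jiang and Gao \cite{li}. They show that under multiclass Massart noise only the Natarajan term of the excess risk pays for the margin. Their bounds are for one observed label per example and hold up to logarithmic factors. We treat sets of labels, measure the error against the ground truth as in \cite{yuan}, and determine the logarithmic factors for each class.

\textbf{Techniques.}
Menus come from \cite{bcdmy}. Our parameter $\Lambda$ is a relative of the star number \cite{hy} and of the local entropy of \cite{zh}. Our counting combines Natarajan's induction \cite{nat} with Clarkson--Shor sampling \cite{cs}. We use the halving algorithm \cite{lit} inside a leave-one-out argument \cite{hlw}. A sequence of approximations with a stopping rule also appears in Zou's work on agnostic learning of partial concepts \cite{zou}. Analyzing a predictor on the error region of an earlier one goes back to Simon \cite{simon} and Hanneke \cite{han}. Running a noiseless learner many times and then validating is in the spirit of Hopkins et al.\ \cite{hklm}.

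Section~\ref{sec:method} states the theorem and describes the student and the hardest teachers. Section~\ref{sec:wsl} gives applications. The proofs are in the appendix.

\section{Methodology}\label{sec:method}

\subsection{Preliminary}

Let $\cY=\{1,\dots,c\}$ and $\cH\subseteq\cY^{\cX}$. Instances $x$ are drawn from an unknown distribution, and the true label is $h^*(x)$ for an unknown $h^*\in\cH$. Put $\Err(f)=\Pr(f(x)\ne h^*(x))$. We call $\cH$ \emph{nontrivial} if two of its members agree at one point and differ at another, and we assume this throughout. Logarithms are natural, and the usual measurability conventions apply. The letter $C$ denotes absolute constants, which may change from line to line, and $\asymp$ denotes equality up to such constants.

Fix $1\le k<c$. The \emph{top-$k$ set} $S$ of a soft label consists of the labels whose value is matched or exceeded by fewer than $k$ others. Thus $|S|\le k$. Every set of at most $k$ labels occurs: take the uniform vector on $S$, or on $\cY$ if $S$ is empty. A possibly randomized teacher is \emph{admissible} if, for every $x$,
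\begin{equation}\label{eq:adm}
\Pr(h^*(x)\notin S\mid x)\le\Delta,
\qquad
\Pr(y\in S\mid x)\le\gamma\quad\text{for all }y\ne h^*(x).
\end{equation}
Otherwise the law of $S$ may depend on $x$ and $h^*$ in any way. We assume $\Delta,\gamma>0$ and $\Delta+\gamma<1$. For $k=1$ we also assume $\gamma\le\Delta$. This loses nothing, since a wrong label can then appear only when the true one is missing.

In \cite{yuan}, $\Delta$ is defined as an average over $x$, but the proof uses it pointwise, as in \eqref{eq:adm}. An average would not suffice, because the teacher could then return the empty set on a region of mass $\Delta$, where nothing could be learned.

Let $n^*(\eps,\delta)$ be the least $n$ for which some learner, given $n$ independent instances with their soft labels, outputs $f:\cX\to\cY$ with $\Err(f)\le\eps$ with probability at least $1-\delta$. This must hold for every distribution, target and admissible teacher. The learner may be randomized, and it knows $\cH,\Delta,\gamma,k,\eps,\delta$.

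\paragraph{Parameters of the teacher.} Put
\[
p=1-\Delta,\qquad \beta=p-\gamma,\qquad v=p(1-\gamma)=\beta+\Delta\gamma,\qquad
m=1+\Big\lfloor\frac{k-p}{\gamma}\Big\rfloor\ge2 .
\]
With $\kl$ the binary relative entropy, define
\[
I_0=\frac{\beta^2}{\beta+\Delta\gamma},\qquad
I_1=\kl(p\|\gamma),\qquad
I_2=\beta\log\Big(1+\frac{\beta}{\Delta\gamma}\Big).
\]
We have $I_1=\int_\gamma^p\frac{p-q}{q(1-q)}\,dq$ and $I_2=I_1+\kl(\gamma\|p)$. From these formulas and the definition of $m$,
\begin{equation}\label{eq:rel}
I_0\le p,\qquad I_0/2\le I_1\le I_2,\qquad I_1\le (p/\gamma)I_0,\qquad k-p\le\gamma m,\qquad k\le2pm .
\end{equation}
In particular, the expected number of wrong labels in $S$, given $x$, is at most $\gamma m$.

\paragraph{Parameters of the class.}
A \emph{box} is a product of two-element sets. A \emph{pseudo-cube} is a nonempty set of words in which every word has, for every coordinate, a neighbor differing from it in that coordinate only. The Natarajan dimension $d$ is the largest number of points on which the restrictions of $\cH$ contain a box. The DS dimension $\dds\ge d$ is defined likewise with pseudo-cubes. We assume both are finite.

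A \emph{menu} on a finite set $P\subseteq\cX$ assigns a set $L(x)\subseteq\cY$ to each $x\in P$. Its \emph{width} is $\max_x|L(x)|$. For nonempty $\cG\subseteq\cH$ let
\[
\cG[P,L]=\{h|_P:\ h\in\cG,\ h(x)\in L(x)\text{ for all }x\in P\}.
\]
Let $V(\cG)$ be the maximum of $\log|\cG[P,L]|$ over $|P|\le d$ and menus of width at most $m$. Put
\[
V_1=V(\cH),\qquad V_0=\max_{x_0,y_0}V(\{h\in\cH:h(x_0)=y_0\}),
\]
where the maximum is over nonempty subclasses. For $0<r\le1$ put
\[
\Lambda(r)=\max_{P,L,g}\ \log\Big|\Big\{D:\ |D|\le d,\ D=\{x\in P:u(x)\ne g(x)\}\text{ for some }u\in\cH[P,L]\Big\}\Big| .
\]
Here $|P|\le d/r$, the menu $L$ has width at most $m$, and $g(x)\in L(x)$ for all $x\in P$. Thus $V_0$ and $V_1$ count the labels that a rival hypothesis can take, while $\Lambda$ counts the places where it can disagree with a given predictor. The function $\Lambda$ is nonincreasing, and
\begin{equation}\label{eq:crude}
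V_0\le V_1\le d\log\min(m,c),\qquad \Lambda(r)\le d\log(e/r).
\end{equation}

Apart from standard concentration and testing inequalities, the proof of the main theorem uses one outside result.

\begin{fact}[{\cite[Corollary 1.1]{pab}}]
There is a learner $\mathcal A_0$ which, for every distribution and every target in $\cH$, given $n$ independent correctly labeled examples, has error at most $C(\dds+\log(2/\delta))/n$ with probability at least $1-\delta$.
\end{fact}

\subsection{Theoretical Analysis}

\begin{theorem}[Main theorem]\label{thm:main}
For every nontrivial $\cH$, all $\Delta,\gamma,k$ as above and all $0<\eps,\delta\le1/100$,
\[
n^*(\eps,\delta)\ \asymp\
\frac1\eps\left(\frac{\dds}{1-\Delta}+\frac{d+\log(1/\delta)}{I_0}+\frac{V_0}{I_1}+\frac{\Lambda(\eps)}{I_2}\right)+\frac{V_1}{I_1}.
\]
The implied constants do not depend on $\cH,c,k,\Delta,\gamma,\eps$ or $\delta$.
\end{theorem}

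The proof is in Appendices~\ref{app:upper} and~\ref{app:lower}. In terms of dimensions alone, the theorem reads as follows.

\begin{corollary}\label{cor:dim}
Under the same assumptions,
\[
n^*(\eps,\delta)\le\frac C\eps\left(\frac{\dds}{1-\Delta}+\frac{d+\log(1/\delta)}{I_0}+\frac{d\log\min(m,c)}{I_1}+\frac{d\log(1/\eps)}{I_2}\right).
\]
For every $d$ and $c$, one class attains this bound up to a constant for all $\Delta,\gamma,k,\eps,\delta$.
\end{corollary}

\begin{proof}
The bound follows from \eqref{eq:crude}. For tightness, take all functions on an infinite domain that differ from the label $1$ at no more than $d$ points. In any pseudo-cube, a word with the fewest entries equal to $1$ has none. So both dimensions equal $d$. Also $V_0=d\log\min(m,c)$ and $\Lambda(\eps)\ge\log\binom{\lfloor d/\eps\rfloor}{d}\ge d\log\frac1{2\eps}$.
\end{proof}

It is necessary to go beyond ERM. A perfect teacher is admissible, and there are classes with $d=\dds=1$ on which every learner with outputs in $\cH$ needs $\Omega((\log c)/\eps)$ clean examples \cite{ds}. For these classes, Corollary~\ref{cor:dim} stays bounded as $c$ grows.

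The upper bound rests on three lemmas about a fixed sample. Fix a nonempty $\cG\subseteq\cH$, points $x_1,\dots,x_n$ with repetitions allowed, $r\in(0,1]$ and $s\ge rn$. Put
\[
E=d+V(\cG)+\Lambda(r).
\]
A \emph{word} is any element of $\cY^n$, and $\dist$ is the Hamming distance. We identify a hypothesis $h$ with the word $h_i=h(x_i)$, and use the notation $\cG[Q,L]$ also for sets $Q$ of indices.

\begin{lemma}\label{lem:count}
Let $L$ be a menu of width at most $\omega m$ on an index set $Q$, where $\omega\ge1$. For every word $f$ on $Q$ and every $0<\theta\le1$,
\[
\log\sum_{u\in\cG[Q,L]}e^{-\theta\dist(u,f)}\le C\big(E+d\log(\omega/\theta)\big)+\theta r|Q| .
\]
\end{lemma}

The next lemma explains why only small menus matter, although the teacher may use all $c$ labels.

\begin{lemma}\label{lem:cert}
Let $f$ be a word, and let $(A_i,\zeta_i)$ be independent across $i$, with $A_i\subseteq\cY\setminus\{f_i\}$ and $\zeta_i\in\{0,1\}$. Suppose $\Pr(y\in A_i)\le q$ for all $y$, and $\EE|A_i|\le q\omega m$, where $\omega\ge1$.
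\begin{enumerate}
\item[(a)] A \emph{certificate} is a set of pairs $(i,y_i)$ with $y_i\in A_i$, such that some $h\in\cG$ takes these values and equals $f_i$ at every other index with $\zeta_i=1$. If $0<\pi\le\EE\zeta_i\le\pi'$ for all $i$, the expected number of certificates of size $t$ is at most
\[
(eq/\pi)^t\exp\big(C[E+d\log\omega+d\log(2+s\pi'/d)]\big).
\]
\item[(b)] There is an absolute constant $C_1\ge1$ such that, for every real $t>0$,
\[
\Pr\big(\exists h\in\cG:\ \dist(h,f)\le s,\ |\{i:h_i\in A_i\}|\ge t\big)\le(C_1qs/t)^t\,e^{C(E+d\log\omega)} .
\]
\end{enumerate}
\end{lemma}

Now let $S_1,\dots,S_n$ be independent top-$k$ sets from an admissible teacher. The target $h^*$ need not belong to $\cG$. Define
\[
F(h)=\sum_{i:\,h_i\ne h_i^*}\Big((1+\beta/p)\,\II(h_i\in S_i)-\II(h_i^*\in S_i)\Big).
\]
Each summand has nonpositive mean. The main technical step bounds $F$ uniformly, with no logarithmic loss.

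\begin{lemma}\label{lem:chain}
For all $\eta,\kappa\in(0,1)$ there is $K=K(\eta,\kappa)$ with the following property. Suppose $\gamma\ge\kappa p/2$, $\ell\ge1$ and $sI_0\ge K(E+\ell)$. Then, with probability at least $1-e^{-\ell}$, every $h\in\cG$ with $\dist(h,h^*)\le s$ satisfies $F(h)\le\eta\beta s$.
\end{lemma}

The proofs are in Appendices~\ref{app:count}--\ref{app:chain}. Ordinary chaining does not prove Lemma~\ref{lem:chain}, since $E$ does not control the covering numbers of $\cG$. We approximate only the part of $h$ that the teacher confirms, by words that need not lie in $\cG$. At each scale, either the approximation already scores better than $h$ and we stop, or it can be refined by a small change.

\subsection{A self-distilled student}

The student works in rounds, each of which halves the error bound of its current predictor $g$. On a fresh sample, and with a radius $s$, it computes
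\begin{equation}\label{eq:student}
\hat h\in\mathop{\arg\max}_{h\in\cH:\ \dist(h,g)\le s}\ \sum_{i=1}^n\big(1+\tau\,\II(h_i=g_i)\big)\,\II(h_i\in S_i),
\qquad \tau=\frac{\beta}{2p}.
\end{equation}
If no hypothesis is feasible, $\hat h$ is arbitrary. The bonus $\tau$ favors the teacher's labels that agree with $g$. It is what lets $\Lambda$ be divided by the largest divergence $I_2$.

The student does not output $\hat h$, which may generalize badly. It uses $\hat h$ to clean the data. The \emph{record} of $h$ at index $i$ is $(x_i,h_i)$ if $h_i\in S_i$, and is blank otherwise. A record is \emph{damaged} if it differs from the record of $h^*$.

\begin{lemma}\label{lem:clean}
For every $\eta\in(0,1)$ there is $K=K(\eta)$ with the following property. Fix $x_1,\dots,x_n$, a predictor $g$, a number $\ell\ge1$, and an integer $s$ with $\dist(h^*,g)\le s\le n$. Let $V=V_0$ if $s\le n/2$, and $V=V_1$ otherwise. If
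\[
s\ge K\Big(\frac{d+\ell}{I_0}+\frac V{I_1}+\frac{\Lambda(s/n)}{I_2}\Big),
\]
then with probability at least $1-4e^{-\ell}$ at most $\eta ps$ records of $\hat h$ are damaged.
\end{lemma}

The next predictor is learned from the cleaned records. Only this step of the upper bound involves $\dds$.

\begin{lemma}\label{lem:robust}
There is an absolute constant $C_2\ge1$ such that, for every $a\ge\dds$, some randomized procedure has the following guarantee. It receives possibly damaged records of two independent samples of size $n$, each list computed from its own sample only, and outputs $f$. The probability that each list has at most $a$ damaged records and yet $\Err(f)>C_2a/(pn)$ is at most $9e^{-a}$.
\end{lemma}

These two lemmas are proved in Appendices~\ref{app:clean} and~\ref{app:robust}.

\subsection{The least informative soft labels}

The lower bound uses a family of teachers that is hard for all three divergences at once.

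\begin{lemma}\label{lem:teacher}
For every $L\subseteq\cY$ with $2\le|L|\le m$ there are laws $(P_y)_{y\in L}$ and $Q$ on the subsets of $L$ of size at most $k$, such that $P_y$ satisfies \eqref{eq:adm} for the true label $y$, and for $y\ne y'$,
\[
\sum_S\sqrt{P_y(S)P_{y'}(S)}\ge1-I_0,\qquad \KL(P_y\|Q)\le I_1,\qquad \KL(P_y\|P_{y'})\le I_2 .
\]
\end{lemma}

It also needs to turn a count of distinct words into a well separated family. This is possible once the coordinates are reweighted.

\begin{lemma}\label{lem:weights}
For every nonempty finite set $W$ of words of length $t\ge1$ there are a nonempty $W'\subseteq W$ and a probability vector $\lambda$ on the coordinates with the following property. Any subset of $W'$ of diameter at most $1/4$ in the $\lambda$-weighted Hamming distance contains at most a fraction $3^t|W|^{-3/8}$ of $W'$.
\end{lemma}

Both are proved in Appendix~\ref{app:teacher}. These teachers may return fewer than $k$ labels. To have exactly $k$, add $\lceil k/\gamma\rceil$ labels that no hypothesis uses and fill $S$ up with uniformly random ones.

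\section{Adaptations to weakly-supervised learning}\label{sec:wsl}

\subsection{Partial label learning}

Theorem~\ref{thm:main} applies as stated to unreliable candidate sets of size at most $k$. A reliable candidate set is admissible for every $\Delta>0$. For $k\ge2$, letting $\Delta\to0$ in Corollary~\ref{cor:dim} gives the sufficient sample size
\[
\frac C\eps\Big(\dds+\frac{d+\log(1/\delta)}{1-\gamma}+\frac{d\log(2k)}{\log(1/\gamma)}\Big).
\]
In contrast with \cite{liu}, the terms that grow as $\gamma\to1$ do not involve the number of classes.

\subsection{Learning with noisy labels}

Suppose each example carries at most one label, which is wrong or missing with an instance-dependent probability of at most $\nu<1/2$. This is the case $k=1$ and $\Delta=\gamma=\nu$. Then $m=2$, so $V_0\le V_1\le d\log2$, and Theorem~\ref{thm:main} simplifies.

\begin{corollary}
In this setting, for any number of classes, and with $\Lambda$ computed on menus of width two,
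\[
n^*(\eps,\delta)\asymp\frac1\eps\Big(\dds+\frac{d+\log(1/\delta)}{(1-2\nu)^2}+\frac{\Lambda(\eps)}{(1-2\nu)\log\frac{1-\nu}{\nu}}\Big).
\]
\end{corollary}

\section{Conclusion}

We have determined, up to absolute constants, how many biased top-$k$ soft labels are needed to learn each nontrivial class. The result is statistical. Our student is not computationally efficient, it knows the indicators, and it assumes that the target lies in the class. We leave open whether the same rate can be reached without knowing $\Delta$ and $\gamma$.

\appendix
\section{Appendix}

We often use $1-x\ge e^{-2x}$ for $0\le x\le1/2$.

\subsection{Proof of Lemma \ref{lem:count}}\label{app:count}

A finite set $U$ of words has at most as many elements as there are boxes contained in its coordinate projections, counting the box on the empty set of coordinates. To see this, let $U'$ be the projection that deletes the last coordinate, and let $U_{ab}$ be the set of prefixes that extend by both $a$ and $b$. Then $|U|\le|U'|+\sum_{a<b}|U_{ab}|$. The boxes of $U'$, and the products of $\{a,b\}$ with the boxes of $U_{ab}$, are distinct boxes of $U$. The claim follows by induction on the length.

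For an integer $z\ge0$, let $U$ consist of the words of $\cG[Q,L]$ within distance $z$ of $f$. Suppose $U$ is nonempty and fix $u_0\in U$. Every word of $U$ is within $2z$ of $u_0$. Keep one index for each distinct point, which does not change $|U|$. Every box of $U$ lies on a set $D$ of at most $d$ points.

\emph{Boxes on a given $D$.} Shrink each $L_i$ to at most $m$ labels, uniformly at random. A word of $U|_D$ survives with probability at least $\omega^{-d}$, so $U|_D$ has at most $\omega^de^{V(\cG)}$ elements. A box is determined by two opposite corners. Hence there are at most $\omega^{2d}e^{2V(\cG)}$ boxes on $D$.

\emph{The number of sets $D$.} Some corner of a box differs from $u_0$ in every coordinate. So some $u\in U$ has a disagreement set $D'$ with $u_0$ that contains $D$, and $|D'|\le2z$. Form a random set $P$ by keeping each point independently with probability
\[
\sigma=\big(2+(z+4r|Q|)/d\big)^{-1}.
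\]
Independently, shrink each $L_i$ of size above $m$ to the label of $u_0$ and $m-1$ random others. With probability at least $(\sigma/2\omega)^d(1-\sigma)^{2z}\ge(\sigma/2\omega)^de^{-4d}$, we have $P\cap D'=D$ and the labels of $u$ on $D$ survive.

The size of $P\setminus D'$ is independent of this event, and $\sigma|Q|\le d/(4r)$. If $r\le1/2$, this size is at most $d/(2r)$ with probability at least $1/2$. If $r>1/2$, it is zero with probability at least $e^{-d}$. In both cases we obtain $|P|\le d/r$, and $D$ is one of the sets counted in the definition of $\Lambda(r)$, with $g=u_0$. Taking expectations, there are at most $e^{\Lambda(r)}(2e^5\omega/\sigma)^d$ sets $D$.

Since $(1+a/d)^d\le(2/\theta)^de^{\theta a/2}$ for $a\ge0$, the two counts give
\[
|U|\le e^{2V(\cG)+\Lambda(r)}(C\omega^3/\theta)^d\,e^{\theta(z+r|Q|)/2}.
\]
Multiply by $e^{-\theta z}$ and sum over $z$, using $\sum_{z\ge0}e^{-\theta z/2}\le3/\theta$. \qed

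\subsection{Proof of Lemma \ref{lem:cert}}

(a) The vector $(\Pr(y\in A_i)/q)_y$ lies in $[0,1]^{\cY}$ and has sum at most $\omega m$. It is therefore the mean of the indicator of a random set $L_i'$ of size at most $\lceil\omega m\rceil$. Draw these sets independently of each other and of everything else. The menu $L_i=L_i'\cup\{f_i\}$ has width at most $2\omega m$. Let $Q=\{i:\zeta_i=1\}$.

Consider a set $D$ of $t$ indices and labels $y_i\ne f_i$ for $i\in D$. Let $\mathcal E_{D,y}$ be the event that some $h\in\cG$ equals $y$ on $D$ and $f$ on $Q\setminus D$. This event depends only on the $\zeta_i$ with $i\notin D$. So the expected number of certificates is
\[
\sum_{D,y}\Pr(\mathcal E_{D,y})\prod_{i\in D}\Pr(y_i\in A_i)
\le\Big(\frac q\pi\Big)^t\sum_{D,y}\Pr\big(\mathcal E_{D,y},\ D\subseteq Q,\ y_i\in L_i'\text{ for all }i\in D\big).
\]
The last sum is the expected number of words of $\cG[Q,L]$ at distance exactly $t$ from $f|_Q$. By Lemma~\ref{lem:count} it is at most
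\[
e^{t}\,e^{C(E+d\log(2\omega/\theta))}\,\EE e^{\theta r|Q|}.
\]
Take $\theta=(2+s\pi'/d)^{-1}$. Then $\EE e^{\theta r|Q|}\le e^{2\theta rn\pi'}\le e^{2d}$, which proves (a).

(b) First let $t$ be an integer. We may assume $t\le s$, since otherwise the event is empty. Take the $\zeta_i$ independent of the $A_i$, with mean $\pi=t/(2s)$. On the event in question, choose a witness $h$. With probability at least $(1-\pi)^s\ge e^{-t}$, we have $\zeta_i=0$ wherever $h_i\ne f_i$, and then there is a certificate of size $t$. Now apply (a), with $d\log(2+t/d)\le d+t$. For real $t$, the bound is trivial unless $C_1qs\le t$, and in that case it follows from the bound for $\lceil t\rceil$. \qed

\subsection{Proof of Lemma \ref{lem:chain}}\label{app:chain}

In this proof $C'$ denotes constants that may depend on $\eta$ and $\kappa$, but not on $K$.

\paragraph{Step 1: normalization.}
Delete $h_i^*$ from $S_i$ at random, so that it is present with probability exactly $p$. This can only increase $F$, and it leaves the wrong labels unchanged. Next form $\tilde S_i\supseteq S_i$ by adding wrong labels at random, so that each is present with probability exactly $\gamma$. Both operations are independent across $i$.

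Give the pair $(i,y)$ the weight $\wt(i,y)=1$ if $y=h_i^*$, and $\wt(i,y)=1+\beta/p\le2$ otherwise. For a hypothesis $h$ and a word $f$, put
\[
\Gamma_h=\{(i,h_i):h_i\in S_i\},\qquad \tilde\Gamma_f=\{(i,f_i):f_i\in\tilde S_i\}.
\]
Then $F(h)=\wt(\Gamma_h)-\wt(\tilde\Gamma_{h^*})$. For each fixed word $f$ let $X(f)=\wt(\tilde\Gamma_f)-\EE\wt(\tilde\Gamma_f)$. Since $(1+\beta/p)\gamma\le p$, the word $h^*$ has the largest expected weight. Hence, for all $h$ and $f$,
\begin{equation}\label{eq:split}
F(h)\le\big[\wt(\Gamma_h)-\wt(\tilde\Gamma_f)\big]+\big[X(f)-X(h^*)\big].
\end{equation}
Every indicator $\II(y\in\tilde S_i)$ has variance at most $v$.

Let $C_3,C_4$ be large constants and $c_0\le1/4$ a small one. They are fixed below and depend at most on $\kappa$. Set
\[
t_j=8eC_1ps\,2^{-j},\qquad z_j=C_3(j+1)(E+\ell),\qquad b_j=C_4(j+1)^2(E+\ell).
\]
Let $J\ge1$ be the least integer with $t_J\le c_0\eta ps\beta/v$. Then $2^J\le C'v/\beta$, and $t_J\ge c_0\eta\beta s/2$ because $v\le p$. The hypothesis says that $E+\ell\le s\beta^2/(Kv)$. Therefore
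\begin{equation}\label{eq:budget}
(J+1)^3(E+\ell)\le\frac{C'}K\beta s,\qquad \sqrt{vs(E+\ell)}\le\frac{\beta s}{\sqrt K}.
\end{equation}
For large $K$ and all $j<J$, it follows that $\rho_j:=z_j/t_j\le1/2$ and $b_j\le t_j$.

\paragraph{Step 2: rare labels.}
Define increasing menus
\[
L_i^j=\{h_i^*\}\cup\{y:\Pr(y\in S_i)\ge\gamma2^{-j}\}.
\]
The menu $L^j$ has width at most $2^{j+1}m$. With probability at least $1-e^{-\ell}/2$, every $h\in\cG$ within distance $s$ of $h^*$ has the following three properties:
\begin{enumerate}
\item[(T1)] $\Gamma_h$ has at most $t_0$ pairs with a wrong label;
\item[(T2)] for each $j<J$, $\Gamma_h$ has at most $t_j/8$ pairs outside $L^j$;
\item[(T3)] $r|\Gamma_h|\le2t_0$.
\end{enumerate}
For (T1), use Lemma~\ref{lem:cert}(b) with $f=h^*$, $A_i=S_i\setminus\{h_i^*\}$ and $q=\gamma$. For (T2), use it with $A_i=S_i\setminus L_i^j$, $q=\gamma2^{-j}$ and $\omega=2^j$. Each of these $J+1$ applications fails with probability at most $\exp(-t_J/8+C(J+1)E)$. By a Chernoff bound, $r\sum_i\II(h_i^*\in S_i)\le2ps$ except with probability $e^{-ps/3}$, and with (T1) this gives (T3). By \eqref{eq:budget}, the failure probabilities sum to at most $e^{-\ell}/2$ for large $K$.

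Suppose the lemma is false. Then the event $\mathcal B$, that some $h\in\cG$ satisfies (T1)--(T3) and $F(h)>\eta\beta s$, has probability at least $e^{-\ell}/2$. On $\mathcal B$ choose such an $h$ and write $\Gamma=\Gamma_h$. We shall reach a contradiction.

\paragraph{Step 3: a prediction rule.}
Fix a level $j$ and a word $f$, and let $\theta=2^{-j}/200$. Give a word $u$ on any index set the mass $e^{-\theta\dist(u,f)}$, with the distance taken on that set. Given labels on a set $Q$, predict at an index $i\notin Q$ as follows. Take the words of $\cG[Q\cup\{i\},L^j]$ that agree with the given labels at all indices of $Q$ smaller than $i$. Output the label at $i$ of largest total mass, breaking ties in a fixed order. If there are no such words, output $f_i$.

Let $u\in\cG[Q,L^j]$, and predict each $i\in Q$ from the labels of $u$ on $Q\setminus\{i\}$. These predictions form one run of the halving algorithm on $\cG[Q,L^j]$. Each mistake at least halves the remaining mass, and $u$ always remains. By Lemma~\ref{lem:count}, the number of mistakes is at most
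\begin{equation}\label{eq:loo}
C(j+1)E+2\theta r|Q|+2\theta\dist(u,f).
\end{equation}

\paragraph{Step 4: a random tree of words.}
This step does not involve $h$. Draw disjoint index sets $R_0,\dots,R_{J-1}$ independently of the teacher. The set $R_j$ contains each index outside $R_{<j}=R_0\cup\dots\cup R_{j-1}$ independently with probability $\rho_j$. Call the joint law of $(S,\tilde S,R)$ the \emph{reference law}.

The root of the tree is $h^*$. For a node $f$ at depth $j<J$, consider the indices outside $R_{<j}$, with
\begin{equation}\label{eq:zeta}
\zeta_i=\II(i\in R_j,\ f_i\in\tilde S_i).
\end{equation}
Let $A_i=S_i\setminus\{f_i\}$ for $i\in R_j$, and $A_i=\emptyset$ otherwise. The node has one child $f'$ for each certificate of size at most $4z_j$. To define $f'$, let $Q$ consist of the indices of the certificate and those with $\zeta_i=1$. On $R_{<j+1}$, the word $f'$ is $f$ overwritten by the certificate. At every other index, $f'$ is the prediction of Step 3 from the labels $f'|_Q$.

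The tree down to depth $j$ is determined by $R_0,\dots,R_{j-1}$ and by the sets $S_i,\tilde S_i$ for $i\in R_{<j}$. Conditionally on these, the other sets keep their original law. So we can apply Lemma~\ref{lem:cert}(a) with $q=\pi'=\rho_jp$, $\pi=\rho_j\gamma$ and $\omega=2$, using $k\le2pm$. Here $q/\pi\le2/\kappa$ and $s\pi'\le2^jz_j$, whence $d\log(2+s\pi'/d)\le z_j+(j+1)d$. Each node at depth $j$ thus has at most $e^{C'z_j}$ children in conditional expectation. Consequently,
\begin{equation}\label{eq:size}
\EE[\text{number of nodes at depth }j+1]\le\exp\big(C'(z_0+\dots+z_j)\big).
\end{equation}

Consider an edge $f\to f'$ from depth $j$. Let $N$ be the number of indices outside $R_{<j+1}$ at which $f$ and $f'$ differ. Call the edge \emph{regular} if
\begin{enumerate}
\item[(R1)] at least $\gamma N/2-b_j$ of these indices have $f_i\in\tilde S_i$, and
\item[(R2)] these indices contribute at most $C(\sqrt{vNb_j}+b_j)$ to $X(f')-X(f)$.
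\end{enumerate}
Condition on $R_0,\dots,R_j$ and on the sets at those indices. By the Chernoff and Bernstein inequalities, a given edge is irregular with probability at most $2e^{-b_j}$. Under the reference law, therefore,
\begin{equation}\label{eq:irr}
\Pr(\text{some edge from depth $j$ is irregular})\le2\exp\big(C'(z_0+\dots+z_j)-b_j\big).
\end{equation}
The constant in \eqref{eq:size} and \eqref{eq:irr} depends only on $\kappa$, and not on $C_4$.

\paragraph{Step 5: following $h$ down the tree.}
We define a \emph{tilted law}. Draw $(S,\tilde S)$ conditionally on $\mathcal B$. Then draw the $R_j$ as described below, together with a path $f^0=h^*,f^1,\dots$ in the tree such that
\begin{enumerate}
\item[(P1)] $|\Gamma\setminus\tilde\Gamma_{f^j}|\le t_j$;
\item[(P2)] $\Gamma$ and $\tilde\Gamma_{f^j}$ coincide at the indices of $R_{<j}$;
\item[(P3)] $f^j$ takes its values in $L^j$.
\end{enumerate}
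These hold for $j=0$ by (T1). We \emph{stop} at $j\le J$ if $|\tilde\Gamma_{f^j}\setminus\Gamma|>2t_j$. The weights lie in $[1,2]$, so (P1) then gives
\begin{equation}\label{eq:stop}
\wt(\Gamma)\le\wt(\tilde\Gamma_{f^j}).
\end{equation}
After stopping, the remaining sets $R_j$ are drawn as under the reference law.

Suppose that $j<J$ and we have not stopped. Let $M$ be the set of indices at which $\Gamma$ and $\tilde\Gamma_{f^j}$ differ. It has at most $3t_j$ elements and avoids $R_{<j}$. Let
\[
P=\{i\notin R_{<j}:\ h_i\in S_i\cap L_i^j\},\qquad Q=P\cap R_j .
\]
Within $P$, the words $h$ and $f^j$ differ exactly on $P\cap M$, and $|P\cap M|\le t_j$. Call $R_j$ \emph{good} if
\begin{enumerate}
\item[(G1)] $R_j$ avoids $M\setminus P$;
\item[(G2)] $|Q\cap M|\le4z_j$;
\item[(G3)] the rule of Step 3 for $f^j$, given $h|_Q$, mispredicts $h$ at no more than $t_j/4$ indices of $P\setminus Q$.
\end{enumerate}
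We bound the probability that an unconditioned $R_j$ is good. Condition (G1) has probability at least $(1-\rho_j)^{3t_j}\ge e^{-6z_j}$. It is independent of the other two, which depend only on $Q$. Condition (G2) fails with probability at most $1/4$, by Markov's inequality.

For $i\in P$, whether $i$ is mispredicted from $Q\setminus\{i\}$ is independent of whether $i\in Q$. So the expected number of mistakes in (G3) is at most $1/\rho_j$ times the expectation of \eqref{eq:loo}. By (T3), this is at most
\[
\frac{C(j+1)E}{\rho_j}+2\theta(2t_0+t_j)\le\Big(\frac C{C_3}+\frac6{200}\Big)t_j\le\frac{t_j}{16}
\]
for a large absolute constant $C_3$. Thus (G3) fails with probability at most $1/4$, and $R_j$ is good with probability at least $e^{-6z_j}/2\ge e^{-7z_j}$.

Under the tilted law, draw $R_j$ conditionally on being good. By (G1), $R_j\cap M=Q\cap M$. At an index of $R_j\setminus M$, the sets $\Gamma$ and $\tilde\Gamma_{f^j}$ coincide. By (P3), such an index lies in $Q$ exactly when $\zeta_i=1$, and then $h_i=f_i^j$. Hence the pairs $(i,h_i)$ for $i\in Q\cap M$ form a certificate, and the set $Q$ attached to it in Step 4 is the present one.

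Let $f^{j+1}$ be the corresponding child. It equals $h$ on $Q$ and $f^j$ on the rest of $R_{<j+1}$, so (P2) persists. So does (P3). By (G3) and (T2), $|\Gamma\setminus\tilde\Gamma_{f^{j+1}}|\le t_j/4+t_j/8\le t_{j+1}$, which is (P1).

The tilted law of $(S,\tilde S,R_0,\dots,R_j)$ has density at most
\begin{equation}\label{eq:dens}
2\exp\big(\ell+7(z_0+\dots+z_j)\big)
\end{equation}
with respect to the reference law. The event in \eqref{eq:irr} depends only on these variables. For large $C_4$, its tilted probability is thus at most $2^{-j-2}$. So all edges are regular with tilted probability at least $1/2$.

Assume that they are. An index with $f_i^j\in\tilde S_i$ and $f_i^{j+1}\ne f_i^j$ gives a pair in $\tilde\Gamma_{f^j}\setminus\Gamma$ or in $\Gamma\setminus\tilde\Gamma_{f^{j+1}}$. There are at most $3t_j$ such indices. By (R1), the edge $f^j\to f^{j+1}$ has $N\le8t_j/\gamma\le C's2^{-j}$. Inside $R_{<j+1}$ the two words differ at no more than $4z_j$ indices. Summing (R2) along the path and using \eqref{eq:budget}, we find that its last word $f$ satisfies
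\begin{equation}\label{eq:sum}
X(f)-X(h^*)\le C'\sum_{j<J}\Big(\sqrt{vs2^{-j}b_j}+b_j+z_j\Big)\le\frac{\eta\beta s}2
\end{equation}
for large $K$. If we had stopped, then \eqref{eq:split}, \eqref{eq:stop} and \eqref{eq:sum} would contradict $F(h)>\eta\beta s$.

So $f=f^J$ and $|\tilde\Gamma_f\setminus\Gamma|\le2t_J$. Let $W$ be the number of pairs $(i,y)\in\Gamma$ with $f_i\notin\tilde S_i$. Every other pair $(i,y)$ of $\Gamma\setminus\tilde\Gamma_f$ is offset, up to $\beta/p$, by the pair $(i,f_i)\in\tilde\Gamma_f\setminus\Gamma$. Hence
\[
\eta\beta s/2<\wt(\Gamma)-\wt(\tilde\Gamma_f)\le2W+(\beta/p)t_J\le2W+\eta\beta s/4 .
\]
Put $t=\lceil\eta\beta s/8\rceil$. We have shown that, with tilted probability at least $1/2$, the path reaches depth $J$ without stopping and $t\le W\le t_J$.

\paragraph{Step 6: the last scale.}
In particular $t\le t_J$. Extend the reference law by one more set $R_J$, drawn with $\rho_J=t/(2t_J)$. Under the tilted law, if we have not stopped, condition $R_J$ to avoid the indices of $\tilde\Gamma_{f^J}\setminus\Gamma$. This multiplies the density by at most $(1-\rho_J)^{-2t_J}\le e^{2t}$.

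For a node $f$ at depth $J$, consider the indices outside $R_{<J}$, with $\zeta_i$ as in \eqref{eq:zeta}. This time let $A_i=S_i$ if $f_i\notin\tilde S_i$, and $A_i=\emptyset$ otherwise. For $f=f^J$, the pairs counted by $W$ lie outside $R_{<J}$ by (P2), and $h_i=f_i$ wherever $\zeta_i=1$. So, with tilted probability at least $1/2$, some node at depth $J$ has a certificate of size $t$.

Under the reference law, $\Pr(y\in A_i)\le\min(p,1-\gamma)\le2v$ and $\EE|A_i|\le k(1-\gamma)\le2vm$. Apply Lemma~\ref{lem:cert}(a) with $q=2v$, $\omega=1$, $\pi=\rho_J\gamma$ and $\pi'=\rho_Jp$. We have
\[
\frac q\pi=\frac{4vt_J}{\gamma t}\le\frac{64c_0}\kappa,\qquad s\pi'\le2^Jt .
\]
Each node thus has at most $(Cc_0/\kappa)^te^{C(J+1)E}$ such certificates in conditional expectation, where $C$ is absolute. By \eqref{eq:size} and \eqref{eq:dens}, the tilted probability that some node has one is at most
\[
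(Ce^2c_0/\kappa)^t\exp\big(C'(J+1)^2(E+\ell)\big).
\]
Choose $c_0$ so that $Ce^2c_0/\kappa\le1/e$. By \eqref{eq:budget}, the last expression is then below $1/2$ for large $K$. This is the contradiction. \qed

\subsection{Proof of Lemma \ref{lem:clean}}\label{app:clean}

Call $h$ a \emph{rival} if $\dist(h,g)\le s$ and its score in \eqref{eq:student} is at least that of $h^*$. The maximizer $\hat h$ is a rival. For a rival $h$ write
\[
D=\{i:h_i\ne h_i^*\},\qquad U_i=\II(h_i\in S_i),\qquad T_i=\II(h_i^*\in S_i),\qquad \Phi=\sum_{i\in D}U_i .
\]
Since $\tau\le1/2$, comparing scores gives $\sum_{D}T_i\le\frac32\Phi$. The number of damaged records is at most $\sum_D(U_i+T_i)\le\frac52\Phi$. After rescaling $\eta$, it suffices to show that $\Phi\le13\eta ps$ for all rivals.

We prove this, with failure probability $2e^{-\ell}$, for the rivals in any fixed $\cG$ with $V(\cG)\le V$. If $s>n/2$, take $\cG=\cH$. If $s\le n/2$, every rival belongs to at least half of the $n$ classes $\{h:h(x_i)=g(x_i)\}$. Averaging over $i$ then gives failure probability at most $4e^{-\ell}$ for $\cH$.

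Let $Z$ be a set of exactly $s$ indices outside which $g=h^*$. Split $\Phi=\Phi_{\rm in}+\Phi_{\rm out}$ according to membership in $Z$. On the whole sample we use $r=s/n$ and the corresponding $E$. On the subsequence $Z$ we use $r=1$, for which the corresponding quantity is $E_{\rm in}\le2d+V$. By the hypothesis and \eqref{eq:rel},
\begin{equation}\label{eq:hyp}
sI_1\ge\tfrac K4(E_{\rm in}+\ell),\qquad sI_2\ge\tfrac K2(E+\ell).
\end{equation}
Let $\Psi=\sum_{D\setminus Z}U_i(1-T_i)$. An index of $D\setminus Z$ contributes $U_i-(1+\tau)T_i\le-\tau U_i+\frac32U_i(1-T_i)$ to the score difference between $h$ and $h^*$. So every rival satisfies
\begin{equation}\label{eq:rival}
\tau\Phi_{\rm out}\le\tfrac32\Psi+\sum_{D\cap Z}\big((1+\tau)U_i-T_i\big).
\end{equation}

Put $\kappa=(\eta/2C_1)^2\le1/4$ and $b=\min(\Delta,\gamma)$. For $q\le\kappa\beta$ and $t=\eta\beta s$,
\begin{equation}\label{eq:rare}
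(C_1qs/t)^t\le\exp\big(-\tfrac12\eta s\beta\log(\beta/q)\big).
\end{equation}

\emph{A bound on $\Psi$ when $b\le\kappa\beta$.} Either $\max(\Delta,\gamma)\ge1/4$ or $\beta\ge1/2$. In both cases $\beta/(\Delta\gamma)\le2(\beta/b)^2$, so $I_2\le3\beta\log(\beta/b)$. Apply Lemma~\ref{lem:cert}(b) with center $g$, taking $A_i=S_i$ if $i\notin Z$ and $T_i=0$, and $A_i=\emptyset$ otherwise. We can use $q=b$ and $\omega=2$, because $\EE|A_i|\le\min(\gamma m,k\Delta)\le2bm$. By \eqref{eq:hyp} and \eqref{eq:rare}, for large $K$, all rivals have $\Psi\le\eta\beta s$ except with probability $e^{-\ell}$.

\emph{Case 1: $\gamma\le\kappa\beta$.} Here $p\le2\beta$, so $\tau\ge1/4$ and $I_1\le p\log(p/\gamma)\le3\beta\log(\beta/\gamma)$. Apply Lemma~\ref{lem:cert}(b) on $Z$, with center $h^*$, $A_i=S_i\setminus\{h_i^*\}$, $q=\gamma$ and $\omega=1$. By \eqref{eq:hyp} and \eqref{eq:rare}, all rivals have $\Phi_{\rm in}\le\eta\beta s$ except with probability $e^{-\ell}$. Then \eqref{eq:rival} gives $\Phi_{\rm out}\le12\eta\beta s$.

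\emph{Case 2: $\Delta\le\kappa\beta<\gamma$.} Here $\gamma\ge\kappa p/2$, so $I_1\le2I_0/\kappa$ by \eqref{eq:rel}. By \eqref{eq:hyp}, Lemma~\ref{lem:chain} applies on $Z$. Since $\beta/p=2\tau$, it bounds the sum in \eqref{eq:rival} by $\eta\beta s-\tau\Phi_{\rm in}$, except with probability $e^{-\ell}$. Hence $\tau\Phi\le\frac52\eta\beta s$, that is, $\Phi\le5\eta ps$.

\emph{Case 3: $b>\kappa\beta$.} Again $\gamma\ge\kappa p/2$. From $\beta+\Delta+\gamma=1$ we get $\max(\Delta,\gamma)\ge\kappa/2$, so $\Delta\gamma\ge\kappa^2\beta/2$. It follows that $I_2\le\beta^2/(\Delta\gamma)\le(1+2/\kappa^2)I_0$. By \eqref{eq:hyp}, Lemma~\ref{lem:chain} applies on the whole sample with radius $2s$. Except with probability $e^{-\ell}$, every rival satisfies
\[
0\le\sum_D\big((1+\tau)U_i-T_i\big)=F(h)-\tau\Phi\le2\eta\beta s-\tau\Phi .
\]
So $\Phi\le4\eta ps$. \qed

\subsection{Proof of Lemma \ref{lem:robust}}\label{app:robust}

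Let $\bar p=\Pr(h^*(x)\in S)$ and $e(f)=\Pr(h^*(x)\in S,\ f(x)\ne h^*(x))$. By \eqref{eq:adm}, $e(f)\ge p\Err(f)$, so it suffices to achieve $e(f)\le Ca/n$. This is automatic if $n\bar p\le48a$, and we assume otherwise.

Draw $M=\lceil e^{2a}\rceil$ independent uniformly random subsets of the indices of the first list. Run $\mathcal A_0$ on the nonblank records of each subset, with an arbitrary output if they are not realizable. This gives $f_1,\dots,f_M$. Return the candidate with the fewest mistakes on the nonblank records of the second list.

Let $f_l^\circ$ be the output that the $l$th subset would give with undamaged records. The number of its nonblank records is then binomial with mean $n\bar p/2$, so it is at least $n\bar p/4$ except with probability $e^{-3a}$. Given their number, these records are independent, correctly labeled examples from the law of $x$ conditioned on $h^*(x)\in S$. By the Fact, $e(f_l^\circ)\le Ca/n$ except with a further probability $e^{-3a}$. So this bound holds for all $l$, except with probability $4e^{-a}$.

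If at most $a$ records of the first list are damaged, some subset avoids all of them, except with probability $(1-2^{-a})^M\le e^{-a}$. For that subset $f_l=f_l^\circ$.

The candidates are independent of the second sample. By Bernstein's inequality, except with probability $2Me^{-3a}\le4e^{-a}$, each $f_l$ makes between $ne(f_l)/2-Ca$ and $2ne(f_l)+Ca$ mistakes on the undamaged version of the second list. Damage changes each count by at most $a$. The selected candidate therefore has $e(f)\le Ca/n$. \qed

\subsection{Proof of Theorem \ref{thm:main}: upper bound}\label{app:upper}

Let $\eta=1/(4C_2)$, and let $K$ be at least $6/\eta$ and at least the constant of Lemma~\ref{lem:clean}. Put $J=\lceil\log_2(1/\eps)\rceil$. For $0\le j<J$ set $\ell_j=\log(1/\delta)+J-j+3$ and
\[
s_j=\Big\lceil K\Big(\frac{\dds}p+\frac{d+\ell_j}{I_0}+\frac{V^{(j)}}{I_1}+\frac{\Lambda(\eps)}{I_2}\Big)\Big\rceil,
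\qquad n_j=s_j\max(1,2^{j-1}).
\]
Here $V^{(j)}=V_1$ for $j\le1$, and $V^{(j)}=V_0$ for $j\ge2$.

Start with any predictor $g^0$. In round $j$, draw two fresh samples of size $n_j$. Clean each by \eqref{eq:student}, with $g=g^j$ and $s=s_j$. Obtain $g^{j+1}$ from Lemma~\ref{lem:robust} with $a=\eta ps_j$. Since $I_0\le p$, we have $a\ge\dds+\ell_j$.

Condition on the earlier rounds, and suppose that $\Err(g^j)\le2^{-j}$. On each sample, $\dist(g^j,h^*)\le s_j$ except with probability $e^{-s_j/6}\le e^{-\ell_j}$. This is trivial for $j\le1$ and is a Chernoff bound otherwise. Lemma~\ref{lem:clean} applies, because $s_j/n_j\ge\eps$, and $s_j\le n_j/2$ for $j\ge2$. So, except with probability $(2+8+9)e^{-\ell_j}$,
\[
\Err(g^{j+1})\le C_2\eta s_j/n_j\le2^{-j-1}.
\]
The failure probabilities sum to less than $\delta$, and otherwise $\Err(g^J)\le\eps$. Finally $\sum_{j<J}2^j(J-j+3)\le C/\eps$, and $V_1$ occurs in the first two rounds only. So $\sum_j2n_j$ has the order claimed. \qed

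\subsection{Proofs of Lemmas \ref{lem:teacher} and \ref{lem:weights}}\label{app:teacher}

\begin{proof}[Proof of Lemma \ref{lem:teacher}]
For $q\in[\gamma,p]$, let $Q$ be the permutation-invariant law on subsets of $L$ whose size is $\lfloor q|L|\rfloor$ or $\lceil q|L|\rceil$, with mean $q|L|$. No integer variable with this mean has smaller variance. Comparing with the binomial law shows that the covariance $\sigma(q)$ of two inclusion indicators is nonpositive. Put
\[
P_y=p\,Q(\cdot\mid y\in S)+\Delta\,Q(\cdot\mid y\notin S).
\]
For $y'\ne y$ we have $P_y(y'\in S)=q+\sigma(q)\frac{p-q}{q(1-q)}$. This is continuous in $q$, at most $\gamma$ at $q=\gamma$, and equal to $p$ at $q=p$. Choose $q$ so that it equals $\gamma$. Under $P_y$, the size of $S$ takes at most two consecutive values and has mean $p+(|L|-1)\gamma\le k$. So it never exceeds $k$. The same holds under $Q$, which has the same support.

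We have $\KL(P_y\|Q)=\kl(p\|q)\le I_1$. The laws $P_y$ and $P_{y'}$ agree on sets that contain both or neither of $y,y'$. Let $a$ and $b$ be their respective masses on the sets that contain $y$ but not $y'$. By symmetry, $a-b=p-\gamma=\beta$. On those sets the likelihood ratio is the constant
\[
\frac ab=\frac{p(1-q)}{q\Delta}\le1+\frac\beta{\Delta\gamma}.
\]
Thus $b\ge\Delta\gamma$ and $a\ge v$. Therefore $\KL(P_y\|P_{y'})=\beta\log(a/b)\le I_2$, and
\[
\sum_S\sqrt{P_y(S)P_{y'}(S)}=1-(\sqrt a-\sqrt b)^2\ge1-\beta^2/a\ge1-I_0 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:weights}]
We first pass to a uniformly branching subtree, by a standard pigeonhole argument. We claim that there are positive integers $m_1,\dots,m_t$ with $|W|\le2^t\prod_lm_l^2$, and a nonempty $W'\subseteq W$ in which every prefix of length $l-1$ has exactly $m_l$ extensions by one letter. Let $a_j$ be the number of prefixes of length $t-1$ with at least $j$ extensions. Then $|W|=\sum_ja_j$, so $a_j\ge|W|/(2j^2)$ for some $j$. Take $m_t=j$, apply induction to these $a_j$ prefixes, and keep $j$ extensions of each one that remains.

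Let $\Omega=\sum_l\log m_l$, so that $|W'|=e^\Omega$. If $\Omega=0$, then $|W|\le2^t$ and the lemma is trivial. Otherwise put $\lambda_l=(\log m_l)/\Omega$. At most $\prod_{l\in D}m_l$ words of $W'$ agree with a given word outside a set $D$ of coordinates. So a subset of diameter at most $1/4$ has at most $2^te^{\Omega/4}$ elements. Its fraction of $W'$ is at most $2^te^{-3\Omega/4}\le2^t(2^t/|W|)^{3/8}\le3^t|W|^{-3/8}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: lower bound}\label{app:lower}

Suppose a learner succeeds with $n$ examples. In each construction the soft label is a function of $S$, so it carries no further information. The \emph{affinity} of two laws is $\sum\sqrt{PP'}$. It is multiplicative over independent examples. By Le Cam's inequality, the two error probabilities of any test sum to at least half its square. We enlarge one-element menus to two elements when applying Lemma~\ref{lem:teacher}.

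\paragraph{The confidence term.}
Take two hypotheses that agree at $x_0$ and differ at $x_1$. Put mass $3\eps$ on $x_1$ and the rest on $x_0$, and use the teacher of Lemma~\ref{lem:teacher}. No predictor is within $\eps$ of both hypotheses, and the affinity of one example is at least $1-3\eps I_0$. So $2\delta\ge\frac12(1-3\eps I_0)^{2n}$, which gives
\[
n\ge\frac{\log(1/\delta)}{24\eps I_0}.
\]

\paragraph{The dimension terms.}
We show that
\begin{equation}\label{eq:dims}
n\ge\frac{d}{C\eps I_0},\qquad n\ge\frac{\dds}{C\eps p}.
\end{equation}
If the dimension in question is $1$, this follows from the confidence term and $I_0\le p$. Otherwise, for the first bound, take a box on $d$ points and the teacher of Lemma~\ref{lem:teacher} on its two-element menus. Put $t=d-1$ and $I=I_0$. For the second, take a pseudo-cube on $\dds$ points and the teacher that returns $\{h^*(x)\}$ with probability $p$ and $\emptyset$ otherwise. Put $t=\dds-1$ and $I=p$.

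In both cases, fixing an attained label at one point $x_0$ leaves a pseudo-cube on the other $t$ points. Give each of these mass $16\eps/t$, put the rest on $x_0$, and choose the target uniformly from the pseudo-cube. Given its labels at all points but one, the remaining label is uniform on at least two values.

If $n\le t/(64\eps I)$, the sample laws for any two of these values have affinity at least $(1-16\eps I/t)^n\ge3/4$. Averaging Le Cam's inequality over pairs of values shows that the learner errs at this point with probability at least $1/8$. But a successful learner errs on an expected fraction at most $1/16+\delta<1/8$ of the $t$ points. This proves \eqref{eq:dims}.

\paragraph{Fano's inequality.}
The remaining terms use the following standard form. Let the target be uniform on a finite family, and suppose that no predictor is within $\eps$ of more than a fraction $\varphi$ of it. Suppose also that, for each target, the law of one example has divergence at most $I$ from a fixed reference law. Then success with probability at least $1/2$ requires $nI+\log2\ge\frac12\log(1/\varphi)$. When $\varphi$ comes from Lemma~\ref{lem:weights} with $t\le d$, this becomes
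\begin{equation}\label{eq:fano}
\log|W|\le C(nI+d).
\end{equation}

\paragraph{The terms $V_1$ and $V_0$.}
Let $W=\cH[P,L]$ attain $V_1$, and take $W'$ and $\lambda$ from Lemma~\ref{lem:weights}. Use the instance distribution $\lambda$ and the teacher of Lemma~\ref{lem:teacher} on the menus $L(x)$, with $Q$ as the reference at each point. Then \eqref{eq:fano} gives $V_1\le C(nI_1+d)$.

For $V_0$, the words of $W$ are realized by hypotheses with a common label at some point $x_0$, and we may remove $x_0$ from $P$. Put mass $8\eps\lambda$ on $P$ and the rest on $x_0$. At $x_0$ the teacher and the reference law both return the common label. The targets within $\eps$ of one predictor have $\lambda$-diameter at most $1/4$, and $I\le8\eps I_1$. So $V_0\le C(n\eps I_1+d)$.

\paragraph{The term $\Lambda$.}
Let $P,L,g$ attain $\Lambda(\eps)$. Choose one hypothesis that stays within $L$ for each of the $e^{\Lambda(\eps)}$ disagreement sets. If $|P|<2d$, then $\Lambda(\eps)\le2d$. Otherwise some $x_0\in P$ lies outside at least half of the sets, and we keep only those. Add copies of $x_0$ to $P$ until there are $M=\lfloor d/\eps\rfloor$ positions.

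Put $N=\lfloor1/(8\eps)\rfloor\ge1/(16\eps)$. Order the positions at random and cut the first $dN$ into $d$ blocks of size $N$. A given set of size $j\le d$ falls inside these blocks, with at most one element in each, with probability
\[
\prod_{i=0}^{j-1}\frac{(d-i)N}{M-i}\ge(16e)^{-d}.
\]
Fix an order for which at least $e^{\Lambda(\eps)-Cd}$ sets do so. Encode each of them by a word of length $d$, whose $l$th letter is the element of the set in block $l$, or a blank if there is none. Apply Lemma~\ref{lem:weights} to these words, and give each position of block $l$ the mass $\lambda_l/N$.

Two hypotheses whose words differ in letter $l$ differ at some position of block $l$. So the targets within $\eps$ of one predictor have $\lambda$-diameter at most $2\eps N\le1/4$. Each target disagrees with $g$ on mass at most $1/N\le16\eps$. Use the teacher of Lemma~\ref{lem:teacher} on $L(x)$, with $P_{g(x)}$ as the reference. Then $I\le16\eps I_2$, and \eqref{eq:fano} gives $\Lambda(\eps)\le C(n\eps I_2+d)$.

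Finally, \eqref{eq:rel} and \eqref{eq:dims} give $d\le Cn\eps I_1\le Cn\eps I_2$. The additive $d$ in the last three bounds can therefore be absorbed, and
\[
Cn\ge\max\Big(\frac{V_1}{I_1},\ \frac{V_0}{\eps I_1},\ \frac{\Lambda(\eps)}{\eps I_2}\Big).
\]
Together with the confidence term and \eqref{eq:dims}, this proves the lower bound. \qed

\end{document}
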